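\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\FF}{\mathcal{F}_3}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\DeclareMathOperator{\supp}{supp}

\title{Mixture representation and extremal points of three-dimensional Bernoulli distributions\\ with equal means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Fontana and Semeraro that lists the extremal points of the class of three-dimensional Bernoulli distributions with common mean $p$. One identity writes every distribution in the class as a mixture of seven uniform distributions that do not depend on $p$. The extremal points are the mixtures with mean $p$ of two of these with different means, one pair being excluded. The argument is the same for every real $p\in(0,1]$ and uses only the definition of an extremal point. As an application, we write every distribution in the class as an explicit convex combination of extremal points.
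\end{abstract}

\section*{Introduction}

In models for dependent binary events, such as defaults in a credit portfolio, the marginal probabilities are often known while the joint distribution is not. The probability mass functions (pmfs) on $\{0,1\}^d$ whose margins all have mean $p$ form a convex polytope $\mathcal{F}_d(p)$, so sharp bounds for expectations can be read from its extremal points. \citet{FS18} develop this geometrical point of view. \citet{FS24} construct extremal points by means of polynomials, and \citet{FS26} extend the construction to unequal means.

In dimension three, \citet[Theorem 2.1]{FS25} give the complete list of extremal points for rational $p\le 1/2$; larger means follow by symmetry. Theirs is the only proof of this classification known to us. It runs through the possible supports of the sum of the components, separately for $p\le1/3$ and $p>1/3$, and divides these cases further according to the number of support points of the pmf. To discard cases it uses a bound on the size of an extremal support and a rank criterion from \citet{T09}. That the listed pmfs are extremal is taken from \citet{FS24} and \citet{IES25}.

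The contribution of this paper is a proof that needs neither this enumeration nor any of these results. The equality of the three means forces a pmf to be a mixture of the uniform pmfs on seven subsets of the cube. Only one scalar condition is then left, the value of the common mean, and two components are enough to meet it. Extremality of the listed pmfs and completeness of the list follow in one paragraph each. The list changes at $p=1/3$ because $1/3$ is the mean of one of the seven uniform pmfs.

The ingredients have precedents. Removing the common mass from each pair of antipodal points is the decomposition into a palindromic and a type-0 part of \citet[Theorem 4.3 and Remark 4]{FS26}, which builds on \citet{FS24} and \citet{MS26}. That a single parameter is left on the six middle points of the cube reflects the fact that, in the algebraic representation, dimension three has only one fundamental polynomial up to sign. Read as families of coalitions, six of our seven subsets are the minimal balanced collections on three players, in the sense of \citet{B63} and \citet{S67}. Pairing a generator below a prescribed level with one above it is the basic step of the double description method of \citet{M53}, and it is the form of the extremal exchangeable Bernoulli pmfs in \citet{FLS21}. What we add is the combination of these ideas into a direct proof of the classification. Everything we use is proved below.

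Section \ref{sec:setting} sets the notation and derives the mixture representation. Section \ref{sec:ext} proves the classification. Section \ref{sec:weights}, which is not needed for that proof, computes convex weights, and Section \ref{sec:conc} comments on higher dimensions.

\section{Three-dimensional Bernoulli distributions}\label{sec:setting}

We describe the class first as a polytope and then through mixtures.

\subsection{Geometrical representation}

A pmf $f$ on $\cX=\{0,1\}^3$ is identified with the vector $\ff\in\mathbb{R}^8$ of its values, and $\supp\ff$ is the set where it is positive. For $p\in[0,1]$, the class $\FF(p)$ consists of the pmfs of the vectors $(X_1,X_2,X_3)$ with $E[X_1]=E[X_2]=E[X_3]=p$. It is the set of nonnegative vectors in an affine subspace of $\mathbb{R}^8$. A point of $\FF(p)$ is \emph{extremal} if it is not the midpoint of two distinct points of $\FF(p)$.

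We write $\ee_1,\ee_2,\ee_3$ for the unit vectors, $\zero=(0,0,0)$ and $\one=(1,1,1)$. For $k=0,1,2,3$, the layer $\cX_k$ is the set of points of $\cX$ with exactly $k$ ones.

\subsection{Mixture representation}

We call \emph{blocks} the four layers $\cX_k$ and the three antipodal pairs $\cA_i=\{\ee_i,\one-\ee_i\}$. They are the singletons $\cX_0=\{\zero\}$ and $\cX_3=\{\one\}$, together with the rows and the columns of the array
\begin{equation}\label{eq:array}
\begin{array}{c|ccc}
 & \cA_1 & \cA_2 & \cA_3\\ \hline
\cX_1 & 100 & 010 & 001\\
\cX_2 & 011 & 101 & 110
\end{array}
\end{equation}
Let $\uu_B$ be the uniform pmf on a block $B$. Its three margins have the same mean $m_B$, namely
\[
m_{\cX_k}=k/3,\qquad m_{\cA_i}=1/2.
\]

\begin{proposition}\label{prop:mix}
Every $\ff\in\FF(p)$ is a convex combination $\ff=\sum_B w_B\uu_B$ over the seven blocks, with $w_{\cX_1}w_{\cX_2}=0$.
\end{proposition}

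\begin{proof}
The points with $i$-th coordinate equal to one are $\ee_i$ and all the points of $\cX_2\cup\cX_3$ except $\one-\ee_i$. Hence
\[
p=E[X_i]=f(\ee_i)-f(\one-\ee_i)+P(X_1+X_2+X_3\ge2),
\]
and $t=f(\ee_i)-f(\one-\ee_i)$ does not depend on $i$. Put $c_i=\min\{f(\ee_i),f(\one-\ee_i)\}$ and $t^{\pm}=\max\{\pm t,0\}$. Then $f(\ee_i)=c_i+t^+$ and $f(\one-\ee_i)=c_i+t^-$, so
\begin{equation}\label{eq:mix}
\ff=f(\zero)\,\uu_{\cX_0}+3t^+\uu_{\cX_1}+3t^-\uu_{\cX_2}+f(\one)\,\uu_{\cX_3}+\sum_{i=1}^3 2c_i\,\uu_{\cA_i}.
\end{equation}
The coefficients are nonnegative, their sum is the total mass of $\ff$, and $t^+t^-=0$.
\end{proof}

We say that $\ff$ \emph{uses} the block $B$ if its weight $w_B$ in \eqref{eq:mix} is positive. Such a block is contained in $\supp\ff$.

\section{Extremal points}\label{sec:ext}

Let $0<p\le1$. We call a pair of blocks $(B,C)$ \emph{admissible} if
\[
m_B<p\le m_C\qquad\text{and}\qquad (B,C)\ne(\cX_1,\cX_2).
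\]
For such a pair, exactly one mixture of $\uu_B$ and $\uu_C$ lies in $\FF(p)$:
\begin{equation}\label{eq:r}
\rr_{B,C}=\frac{m_C-p}{m_C-m_B}\,\uu_B+\frac{p-m_B}{m_C-m_B}\,\uu_C .
\end{equation}
Tables \ref{tab:1} and \ref{tab:2} display these pmfs for $p\le1/2$, numbered as in \citet{FS25}.

\begin{theorem}\label{thm:main}
For every real $p\in(0,1]$, the extremal points of $\FF(p)$ are exactly the pmfs $\rr_{B,C}$ with $(B,C)$ admissible. In particular, they are the columns of Table \ref{tab:1} if $0<p\le1/3$, and the columns of Table \ref{tab:2} if $1/3<p\le1/2$.
\end{theorem}

\begin{proof}
Let $\ff$ be extremal. Since $\sum_B w_Bm_B=p$, the pmf $\ff$ uses a block $C$ with $m_C\ge p$. If $m_C>p$, it also uses a block $B$ with $m_B<p$, and $(B,C)$ is admissible because $w_{\cX_1}w_{\cX_2}=0$. If $m_C=p$, take $B=\cX_0$, so that $\rr_{B,C}=\uu_C$. Either way $\supp\rr_{B,C}\subseteq\supp\ff$. Thus both vectors $\ff\pm\varepsilon(\rr_{B,C}-\ff)$ are nonnegative for small $\varepsilon>0$, and so lie in $\FF(p)$. Their midpoint is $\ff$, hence $\ff=\rr_{B,C}$.

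Conversely, let $(B,C)$ be admissible. The union $B\cup C$ contains no third block. Indeed, $\cX_0$ and $\cX_3$ meet no other block, covering a row of \eqref{eq:array} by other blocks takes all three columns, and covering a column takes both rows, which is the excluded pair. Now let $\rr_{B,C}$ be the midpoint of two points of $\FF(p)$. Both vanish outside $B\cup C$, so they use no block other than $B$ and $C$. They are therefore mixtures of $\uu_B$ and $\uu_C$ with mean $p$, and both equal $\rr_{B,C}$. Hence $\rr_{B,C}$ is extremal.

It remains to read off the tables. For $0<p\le1/3$, the admissible pairs have $B=\cX_0$ and $C$ any of the other six blocks. For $1/3<p\le1/2$, they are the nine pairs other than $(\cX_1,\cX_2)$ with $B\in\{\cX_0,\cX_1\}$ and $C\in\{\cA_1,\cA_2,\cA_3,\cX_2,\cX_3\}$. Each column is \eqref{eq:r} for the pair written above it.
\end{proof}

\begin{table}[ht]
\centering\small
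\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|cccccc}
 & $\rr_1$ & $\rr_2$ & $\rr_3$ & $\rr_4$ & $\rr_5$ & $\rr_6$\\
$B,C$ & $\cX_0,\cA_3$ & $\cX_0,\cA_2$ & $\cX_0,\cA_1$ & $\cX_0,\cX_2$ & $\cX_0,\cX_3$ & $\cX_0,\cX_1$\\
weight of $\uu_C$ & $2p$ & $2p$ & $2p$ & $\frac{3p}{2}$ & $p$ & $3p$\\ \hline
000 & $1-2p$ & $1-2p$ & $1-2p$ & $1-\frac{3p}{2}$ & $1-p$ & $1-3p$\\
100 & 0 & 0 & $p$ & 0 & 0 & $p$\\
010 & 0 & $p$ & 0 & 0 & 0 & $p$\\
110 & $p$ & 0 & 0 & $\frac p2$ & 0 & 0\\
001 & $p$ & 0 & 0 & 0 & 0 & $p$\\
101 & 0 & $p$ & 0 & $\frac p2$ & 0 & 0\\
011 & 0 & 0 & $p$ & $\frac p2$ & 0 & 0\\
111 & 0 & 0 & 0 & 0 & $p$ & 0
\end{tabular}
\caption{Admissible pairs and their pmfs $\rr_{B,C}$ when $0<p\le1/3$.}
\label{tab:1}
\end{table}

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|ccccccccc}
 & $\rr_1$ & $\rr_2$ & $\rr_3$ & $\rr_4$ & $\rr_5$ & $\rr_6$ & $\rr_7$ & $\rr_8$ & $\rr_9$\\
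$B,C$ & $\cX_0,\cA_3$ & $\cX_0,\cA_2$ & $\cX_0,\cA_1$ & $\cX_0,\cX_2$ & $\cX_0,\cX_3$ & $\cX_1,\cA_3$ & $\cX_1,\cA_2$ & $\cX_1,\cA_1$ & $\cX_1,\cX_3$\\
weight of $\uu_C$ & $2p$ & $2p$ & $2p$ & $\frac{3p}{2}$ & $p$ & $6p-2$ & $6p-2$ & $6p-2$ & $\frac{3p-1}{2}$\\ \hline
000 & $1-2p$ & $1-2p$ & $1-2p$ & $1-\frac{3p}{2}$ & $1-p$ & 0 & 0 & 0 & 0\\
100 & 0 & 0 & $p$ & 0 & 0 & $1-2p$ & $1-2p$ & $p$ & $\frac{1-p}{2}$\\
010 & 0 & $p$ & 0 & 0 & 0 & $1-2p$ & $p$ & $1-2p$ & $\frac{1-p}{2}$\\
110 & $p$ & 0 & 0 & $\frac p2$ & 0 & $3p-1$ & 0 & 0 & 0\\
001 & $p$ & 0 & 0 & 0 & 0 & $p$ & $1-2p$ & $1-2p$ & $\frac{1-p}{2}$\\
101 & 0 & $p$ & 0 & $\frac p2$ & 0 & 0 & $3p-1$ & 0 & 0\\
011 & 0 & 0 & $p$ & $\frac p2$ & 0 & 0 & 0 & $3p-1$ & 0\\
111 & 0 & 0 & 0 & 0 & $p$ & 0 & 0 & 0 & $\frac{3p-1}{2}$
\end{tabular}
\caption{Admissible pairs and their pmfs $\rr_{B,C}$ when $1/3<p\le1/2$.}
\label{tab:2}
\end{table}

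\begin{remark}
Table \ref{tab:1} also holds at $p=0$, where the class and all six columns reduce to the point mass at $\zero$. At $p=1/2$ we have $\rr_{\cX_0,\cA_i}=\rr_{\cX_1,\cA_i}=\uu_{\cA_i}$, so Table \ref{tab:2} has six distinct columns, in agreement with \citet{MS26}.
\end{remark}

\section{Convex weights in $\FF(p)$}\label{sec:weights}

A classical formula writes a distribution on the real line as a mixture of distributions that have the same mean and at most two support points; see, e.g., \citet{D11}. Applied to the block means, it expresses any pmf of $\FF(p)$ in terms of extremal points.

\begin{proposition}\label{prop:weights}
Let $0<p\le1$, let $\ff\in\FF(p)$ have the weights $w_B$ of \eqref{eq:mix}, and put $\Delta=\sum_{B:\,m_B<p}w_B(p-m_B)$. Then
\begin{equation}\label{eq:weights}
\ff=\sum_{C:\,m_C=p}w_C\,\uu_C+\sum_{\substack{(B,C)\ \mathrm{admissible}\\ m_C>p}}\frac{w_Bw_C(m_C-m_B)}{\Delta}\,\rr_{B,C},
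\end{equation}
where the second sum is omitted if $\Delta=0$. This is a convex combination of extremal points of $\FF(p)$.
\end{proposition}

\begin{proof}
From $\sum_Bw_B(m_B-p)=0$ we get $\Delta=\sum_{C:\,m_C>p}w_C(m_C-p)$. If $\Delta=0$, then $\ff$ uses only blocks of mean $p$ and \eqref{eq:weights} is \eqref{eq:mix}. Otherwise, by \eqref{eq:r} and $w_{\cX_1}w_{\cX_2}=0$, the second sum equals
\[
\frac1\Delta\sum_{m_B<p<m_C}w_Bw_C\big[(m_C-p)\uu_B+(p-m_B)\uu_C\big]
=\sum_{m_B<p}w_B\uu_B+\sum_{m_C>p}w_C\uu_C,
\]
which gives \eqref{eq:weights}. The coefficients are nonnegative, and they sum to one because all the vectors are pmfs. Finally, $\uu_C=\rr_{\cX_0,C}$ when $m_C=p$, so every pmf on the right is extremal by Theorem \ref{thm:main}.
\end{proof}

\begin{example}
Let $\ff$ be the pmf of three independent variables with mean $2/5$. In units of $1/125$, the weights in \eqref{eq:mix} are $27,18,0,8$ on $\cX_0,\dots,\cX_3$ and $24$ on each $\cA_i$, and $\Delta$ is $12$. With the numbering of Table \ref{tab:2},
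\[
\ff=\tfrac{27}{125}(\rr_1+\rr_2+\rr_3)+\tfrac{18}{125}\,\rr_5+\tfrac{6}{125}(\rr_6+\rr_7+\rr_8)+\tfrac{8}{125}\,\rr_9 .
\]
\end{example}

\section{Conclusion and further research}\label{sec:conc}

The classification in dimension three becomes short once the equality of the means is imposed before their value. The first condition produces seven blocks that do not depend on $p$, and the second pairs them.

The dimension enters through the identity \eqref{eq:mix} and the array \eqref{eq:array}. For $d\ge4$, minimal balanced collections with their balancing weights are the natural replacement for the blocks. A similar classification would require listing them and deciding which pairs give extremal points, a question that we do not address here.

\end{document}
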